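# THE WORST-CASE COST OF A LINE SEARCH FOR THE LOGARITHMIC BARRIER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Moussaoui and Idier introduced a majorize-minimize (MM) line search for barrier criteria, and remarked that they could not secure the second Wolfe condition with a prescribed number of subiterations. We determine how many evaluations the Wolfe conditions cost. Along the line, the criterion is a known convex quadratic plus a barrier made of $m$ equally weighted logarithms of affine functions. Line searches are deterministic, and an evaluation returns the exact value and a fixed number $r\ge2$ of derivatives. When the step to the boundary is known, the optimal worst-case cost is $(1+o(1))\log_2\log m$, uniformly in the data and in the barrier parameter. If no trial point may raise the criterion above its initial value, as in MM schemes, the cost becomes $\Theta(\log m/\log\log m)$. When the step to the boundary is unknown, it is $m/(r+1)+O(1)$. Explicit algorithms attain the three bounds.

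**Key words.** line search, logarithmic barrier, majorize-minimize algorithm, Wolfe conditions, oracle complexity

**AMS subject classifications.** 65K05, 90C51, 90C60

## 1. Introduction

This paper deals with the choice of the stepsize when a descent method is applied to

$$\min_{\mathbf x}\ F(\mathbf x)=P(\mathbf x)+\mu B(\mathbf x),\qquad \mu>0, \tag{1.1}$$

where $P$ is linear or convex quadratic and $B$ is the logarithmic barrier of linear, convex quadratic, second order cone or semidefinite constraints. On a line $\mathbf x+\alpha\mathbf d$, such a barrier splits into logarithms of affine functions of $\alpha$ [2, §3.1]. We denote their number by $m$, and the step to the boundary by $\bar\alpha$.

Chouzenoux, Moussaoui and Idier [2] obtain the stepsize by minimizing $J$ successive majorants, each made of a quadratic and a logarithm that is singular at $\bar\alpha$. They prove the first Wolfe condition for every $J$, but report that the second one seems out of reach [2, §4.3]. This raises a question. Can a number of evaluations, fixed before the data are seen, guarantee both conditions? If so, how large must it be, and does the MM principle make it larger?

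We answer this for deterministic line searches that access the barrier through evaluations. Such a budget exists, and its optimal value is asymptotic to $\log_2\log m$. In particular, no constant budget is sufficient. An MM scheme that evaluates the criterion only at its iterates needs order $\log m/\log\log m$ evaluations, whatever its majorants, and this order is attained. Both upper bounds use $\bar\alpha$. Without it, the cost is within one evaluation of reconstructing the whole barrier along the line.

The model and earlier work are presented in §2. Two line searches are constructed in §3 and analysed in §4. The lower bounds are proved in §5, and §6 gives numerical values of the guaranteed budget.

## 2. Line search strategies and their cost

**2.1. Problem statement.** After division by $\mu$, the criterion along the line reads

$$f(\alpha)=p(\alpha)+b(\alpha),\qquad b(\alpha)=-\sum_{t=1}^m\log(1+\alpha\delta_t). \tag{2.1}$$

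We put $\sigma=\max(0,-\delta_1,\dots,-\delta_m)$, so that $\bar\alpha=1/\sigma\in(0,+\infty]$.

**Assumption 2.1.** *The function $p$ is a convex polynomial of degree at most two, the $\delta_t$ are real, $g=-\dot f(0)$ is positive, and $f$ has a minimizer $\alpha^*$ on $[0,\bar\alpha)$.*

This assumption is in force throughout. It implies $\ddot f>0$ and $\dot f(\alpha^*)=0$. For fixed $0<c_1<c_2<1$, the Wolfe conditions are

$$f(\alpha)\le f(0)-c_1g\alpha, \tag{2.2}$$

$$|\dot f(\alpha)|\le c_2g. \tag{2.3}$$

Fix an integer $r\ge2$. An *evaluation* at $\alpha$ returns the exact numbers $f(\alpha),\dot f(\alpha),\dots,f^{(r)}(\alpha)$. A *line search* is a deterministic procedure which receives $m$, $p$, $\bar\alpha$ and the evaluation at $0$. It then makes evaluations at adaptively chosen trial points of $(0,\bar\alpha)$ and returns a stepsize. Only these further evaluations are counted. The coefficients $\delta_t$ cannot be read individually.

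A line search is *descending* if, for every criterion, all its trial points satisfy $f(\alpha)\le f(0)$. An MM scheme that evaluates $f$ only at its iterates is descending.

Let $N(m)$ be the least number of evaluations with which a line search can guarantee (2.2)–(2.3) for all criteria (2.1). Let $N_{\rm desc}(m)$ be the same number for descending searches. Let $N_{\rm blind}(m)$ be the same number for searches that do not receive $\bar\alpha$, an infeasible trial being reported as such. Table 2.1 summarizes the results.

| Cost | Lower bound | Upper bound |
|---|---|---|
| $N(m)$ | $\log_2\log m-\log_2\log\log m-O(1)$ | $\log_2\log m+O(1)$ |
| $N_{\rm desc}(m)$ | $\Omega(\log m/\log\log m)$ | $O(\log m/\log\log m)$ |
| $N_{\rm blind}(m)$ | $\lfloor (m-1)/(r+1)\rfloor$ | $\lfloor m/(r+1)\rfloor$ |

TABLE 2.1. *Corollary 4.4 and Theorems 5.5–5.7. The implied constants depend only on $c_1$, $c_2$ and $r$.*

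**2.2. Interpolation, majorization and bisection.** General-purpose line searches rely on safeguarded polynomial interpolation [9]. Murray and Wright [10] use interpolants with a logarithmic singularity. Melman [8] changes the variable before applying Newton's method, an approach related to solvers for secular equations [1]. The majorants of [2] have the form

$$h^j(\alpha)=f(\alpha^j)+(\alpha-\alpha^j)\dot f(\alpha^j)+\tfrac12\kappa^j(\alpha-\alpha^j)^2+\gamma^j\Big[(\bar\alpha-\alpha^j)\log\frac{\bar\alpha-\alpha^j}{\bar\alpha-\alpha}-\alpha+\alpha^j\Big]. \tag{2.4}$$

Bisection on a logarithmic scale is also known. Ye [14] combines it with Newton's method, and Jin, Jiang and Mokhtari [7] use it to meet the Wolfe conditions. Their bounds involve the size of an initial interval, or smoothness and convexity constants. These quantities are unbounded over the class (2.1). Other works optimize the damping of a Newton step [6] or bound the iterations of a barrier method with backtracking [5].

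To our knowledge, neither a sublinear bound depending on $m$ alone nor a matching lower bound has been given for (2.1). The obstacle to a lower bound is the rigidity of the class. The usual resisting oracle [11] modifies the function away from the trial points. Here $e^{-b}$ is a polynomial with real roots, so no local modification is possible.

## 3. Proposed line search strategies

**3.1. Construction of the majorant.** In the spirit of [1, 8], we use the variable

$$s=\frac{\alpha}{1-\sigma\alpha}\in[0,+\infty),\qquad \alpha=\frac{s}{1+\sigma s}, \tag{3.1}$$

and the normalized slope $\varphi(s)=1+\dot f(\alpha)/g$. Corresponding values of $\alpha$ and $s$ carry the same indices.

**Lemma 3.1.** *The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(s^*)=1$. For $0<s\le s'$,*

$$\varphi(s')-\varphi(s)\ge s\,\dot\varphi(s)\,(1-s/s'). \tag{3.2}$$

*Proof.* With $q=\ddot p\ge0$, we have

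$$g\,\varphi(s)=q\alpha+\sum_t\frac{\delta_t^2\alpha}{1+\alpha\delta_t}=\frac{qs}{1+\sigma s}+\sum_t\frac{\delta_t^2s}{1+(\sigma+\delta_t)s}. \tag{3.3}$$

Since $\sigma+\delta_t\ge0$, this is a nonzero, nonnegative combination of functions $s/(1+\lambda s)$ with $\lambda\ge0$. Hence $\varphi$ is increasing and concave, and $s^2\dot\varphi(s)$ is nondecreasing. Integrating $\dot\varphi(y)\ge s^2\dot\varphi(s)/y^2$ over $[s,s']$ gives (3.2). □

In (2.4), take $\kappa^j=0$ and $\gamma^j=(\bar\alpha-\alpha^j)\ddot f(\alpha^j)$. If $\bar\alpha=+\infty$, take instead the tangent parabola of curvature $\ddot f(\alpha^j)$. This is the long-step bound of Nesterov and Todd [12]; see also [4, Prop. 3.2] and the variants in [3].

As a function of $s$, the derivative $\dot h^j$ is affine and tangent to $\dot f$ at $s^j$. By concavity, $\dot h^j\ge\dot f$, so $h^j$ majorizes $f$ on $[\alpha^j,\bar\alpha)$. For $s^j\le s^*$, its minimizer is given by

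$$s^{j+1}=s^j+\frac{1-\varphi(s^j)}{\dot\varphi(s^j)}\in[s^j,s^*]. \tag{3.4}$$

Each step costs one evaluation.

**3.2. Computing the first iterate.** From $s=0$, formula (3.4) gives $g/\ddot f(0)$, which can be arbitrarily small compared with $s^*$. We therefore use a second bound on the slope. Let $\beta=(\ddot b(0)/m)^{1/2}$ if this number exceeds $\sigma$, and $\beta=0$ otherwise. Define

$$\chi(\alpha)=\dot p(\alpha)+\frac{m\sigma}{1-\sigma\alpha}-\frac{\beta}{1+\beta\alpha}. \tag{3.5}$$

**Lemma 3.2.** *We have $\dot f\le\chi$ on $[0,\bar\alpha)$.*

*Proof.* The term $-\delta_t/(1+\alpha\delta_t)$ of $\dot b(\alpha)$ decreases with $\delta_t$, so it is at most $\sigma/(1-\sigma\alpha)$. If $\beta>0$, then $\ddot b(0)=\sum_t\delta_t^2$ shows that $|\delta_t|\ge\beta>\sigma$ for some $t$. This forces $\delta_t\ge\beta$, and the corresponding term is at most $-\beta/(1+\beta\alpha)$. □

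Let $\alpha_\chi$ be the largest $\alpha\in[0,\bar\alpha)$ with $\chi(\alpha)\le0$, or $0$ if there is none. It is at most $\alpha^*$, and it is found without any evaluation by solving an equation of degree at most three. We set

$$s^1=\max\big(g/\ddot f(0),\ s_\chi\big). \tag{3.6}$$

This is still an MM step: $\alpha^1$ minimizes the tangent majorant at $0$ whose derivative is $\min(\dot h^0,\chi)$. The next property removes all dependence on the data.

**Property 3.3.** *With $R=36\,m^{5/2}$, we have $s^1\le s^*\le Rs^1$.*

*Proof.* The first inequality follows from (3.4) and Lemma 3.2. For the second, put $\theta=1-\sigma\alpha^*$, so that $s^*=\alpha^*/\theta$. Each term of $\dot b(\alpha)$ exceeds $-1/\alpha$.

1) Suppose that $\theta\le1/(4m)$. Then $\sigma\alpha^*\ge3/4$, so $m/\alpha^*\le\sigma/(3\theta)$. One of the $\delta_t$ equals $-\sigma$, hence

$$\dot b(\alpha^*)\ge\frac\sigma\theta-\frac m{\alpha^*}\ge\frac{\sigma}{2\theta}.$$

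Define $\alpha'$ by $1-\sigma\alpha'=2m\theta$. Then $\alpha^*/2\le\alpha'\le\alpha^*$ and

$$\chi(\alpha')\le\dot p(\alpha^*)+\frac\sigma{2\theta}\le\dot f(\alpha^*)=0.$$

Therefore $s_\chi\ge\alpha'/(2m\theta)\ge s^*/(4m)$.

In the two remaining cases $\theta>1/(4m)$, so that $s^*\le4m\alpha^*$.

2) Suppose that $\alpha^*\delta_t\le8m^{3/2}$ for all $t$. Evaluating (3.3) at $\alpha^*$ gives $g\ge\alpha^*\ddot f(0)/(9m^{3/2})$. Hence $s^*\le36m^{5/2}g/\ddot f(0)$.

3) Otherwise $(\ddot b(0)/m)^{1/2}>8m/\alpha^*>\sigma$, so $\beta>8m/\alpha^*$. At $\alpha'=\alpha^*/(8m)$ we have

$$\dot p(\alpha')\le-\dot b(\alpha^*)\le\frac m{\alpha^*},\qquad \frac{m\sigma}{1-\sigma\alpha'}\le\frac{2m}{\alpha^*},\qquad \frac{\beta}{1+\beta\alpha'}\ge\frac1{2\alpha'}=\frac{4m}{\alpha^*}.$$

Thus $\chi(\alpha')<0$, and $s_\chi\ge\alpha'\ge s^*/(32m^2)$. □

This leads to two algorithms.

- **Algorithm M (majorization only).** Compute $s^1$ by (3.6), then iterate (3.4).
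- **Algorithm B (bisection, then majorization).** Compute $s^1$ by (3.6). By binary search on the sign of $\dot f$, find the largest $i\in\{0,\dots,\lfloor\log_2R\rfloor\}$ such that $2^is^1\le s^*$. Iterate (3.4) from $2^is^1$.

## 4. Analysis of the stepsize series

**4.1. Effect of one subiteration.** The second inequality below, and the way it is used, parallel Radzik's analysis of the discrete Newton method [13].

**Lemma 4.1.** *If $0<s^j\le s^*$, then*

$$1-\frac{s^{j+1}}{s^*}\le\Big(1-\frac{s^j}{s^*}\Big)^2,\qquad 1-\varphi(s^{j+1})\le\big(1-\varphi(s^j)\big)\Big(1-\frac{s^j}{s^{j+1}}\Big). \tag{4.1}$$

*Proof.* Apply (3.2) with $s=s^j$ and use (3.4). The choice $s'=s^*$ gives $s^{j+1}-s^j\ge s^j(1-s^j/s^*)$, which is the first inequality. The choice $s'=s^{j+1}$ gives $\varphi(s^{j+1})-\varphi(s^j)\ge(1-\varphi(s^j))s^j/s^{j+1}$, which is the second. □

**4.2. Bounds independent of the data.**

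**Theorem 4.2.** *After $J\ge1$ evaluations, Algorithm M yields a stepsize with*

$$-g\exp(-JR^{-1/J})\le\dot f(\alpha^{J+1})\le0. \tag{4.2}$$

*Proof.* The right inequality holds because $s^{J+1}\le s^*$. By Property 3.3, the product of the ratios $s^j/s^{j+1}$, $j=1,\dots,J$, is at least $1/R$. By the arithmetic-geometric mean inequality, their sum is at least $JR^{-1/J}$. It remains to multiply the second inequalities of (4.1) and to use $1-y\le e^{-y}$. □

**Theorem 4.3.** *Let $0<\varepsilon\le1/2$. After at most*

$$\big\lceil\log_2(1+\log_2R)\big\rceil+\big\lceil\log_2\log_2(1/\varepsilon)\big\rceil \tag{4.3}$$

*evaluations, Algorithm B yields a stepsize with*

$$(1-\varepsilon)\alpha^*\le\alpha\le\alpha^*,\qquad -\varepsilon g\le\dot f(\alpha)\le0,\qquad f(0)-f(\alpha)\ge(1-\varepsilon)\big(f(0)-f(\alpha^*)\big).$$

*Proof.* The first term of (4.3) pays for the binary search, which ends in $(s^*/2,s^*]$ by Property 3.3. By Lemma 4.1, $n$ further steps give $1-s/s^*\le2^{-2^n}$. The second term therefore suffices to reach $s\ge(1-\varepsilon)s^*$.

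Both $\alpha$ and $\varphi$ are increasing concave functions of $s$ that vanish at $0$. This gives the first two assertions. The third follows from the first by convexity of $f$. □

**4.3. Wolfe conditions.**

**Corollary 4.4.** *We have $N(m)\le\log_2\log m+O(1)$ and $N_{\rm desc}(m)=O(\log m/\log\log m)$.*

*Proof.* As in [9], we run the algorithms on $f(\alpha)+c_1g\alpha$. This function satisfies Assumption 2.1, with initial slope $-(1-c_1)g$ and a minimizer smaller than $\alpha^*$. Let

$$\varepsilon=\min\Big(\frac12,\frac{c_2-c_1}{1-c_1}\Big).$$

Once its slope lies in $[-\varepsilon(1-c_1)g,0]$, we have $-c_2g\le\dot f(\alpha)\le-c_1g$. This gives (2.3), and also (2.2), because $f(\alpha)-f(0)\le\alpha\dot f(\alpha)$.

Theorem 4.3 now proves the first bound. Algorithm M is descending, since its trial points lie in $(0,\alpha^*]$. For $J=\lceil2\log R/\log\log R\rceil$, we have $JR^{-1/J}\ge2\sqrt{\log R}/\log\log R$, which exceeds $\log(1/\varepsilon)$ for large $m$. Theorem 4.2 proves the second bound. □

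**Remark 1.** For the recurrence of [2] as it stands, no $J$ depending only on $m$ guarantees (2.3), even when $m=2$. Take

$$f(\alpha)=-c\alpha-\log(1+\alpha)-\log(1-\sigma\alpha),\qquad c>c_2/(1-c_2).$$

That recurrence satisfies $\alpha^{j+1}\le\alpha^j+(c+1)/\kappa^j$, where $\kappa^j$ is a positive continuous function of $\alpha^j$ that does not depend on $\sigma$ [2, Table 3.1]. Hence $\alpha^J$ stays bounded as $\sigma\to0$, and $\limsup\dot f(\alpha^J)\le-c<-c_2(c+1)$, while $g\le c+1$.

## 5. Optimality results

The lower bounds on $N$ and $N_{\rm desc}$ use criteria in which one large group of identical logarithms determines the acceptable stepsizes. We show that this group can be moved without changing any previous answer, provided that some lighter groups are slightly displaced.

**5.1. Criteria that give the same answers.** Given some trial points, form the *list* $a_1,\dots,a_D$ in which $0$ and each trial point are written $r+1$ times. Put

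$$W(x)=\prod_{j=1}^D(1+a_jx),\qquad V=\{Q/W:\ Q\text{ a polynomial of degree}<D\}.$$

**Lemma 5.1.** *Consider two barriers with coefficients $(\delta_t)$ and $(\delta'_t)$, for which the points of the list are feasible. If*

$$\sum_t\int_0^{\delta_t}w(x)\,dx=\sum_t\int_0^{\delta'_t}w(x)\,dx\qquad\text{for all }w\in V, \tag{5.1}$$

*then their values and their first $r$ derivatives agree at these points.*

*Proof.* We have $\log(1+\alpha\delta)=\int_0^\delta\alpha(1+\alpha x)^{-1}dx$. For $l\ge1$, the $l$th derivative of the integrand in $\alpha$ is $(-1)^{l-1}l!\,x^{l-1}(1+\alpha x)^{-l-1}$. If $\alpha$ is in the list and $l\le r$, the integrand and this derivative belong to $V$. □

Given distinct positive nodes $x_1,\dots,x_D$, Lagrange interpolation gives

$$w=\sum_{i=1}^Dw(x_i)\,\ell_i\quad(w\in V),\qquad \ell_i(x)=\frac{W(x_i)}{W(x)}\prod_{j\ne i}\frac{x-x_j}{x_i-x_j}. \tag{5.2}$$

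The next lemma shows that the $\ell_i$ are almost constant on a suitable interval, however the trial points cluster.

**Lemma 5.2.** *Let $\Lambda\ge4D$ and $I=[x_-,x_+]\subset(0,+\infty)$. Assume that any two nodes differ by a factor of at least $\Lambda$, and that each $j$ satisfies one of the conditions*

$$\text{(i)}\quad x_j\ge\Lambda x_+\ \text{ and }\ a_jx_j\le1,\qquad\qquad\text{(ii)}\quad x_j\le x_-/\Lambda\ \text{ and }\ a_jx_j\ge1.$$

*Then there are constants $C_i$ with $|C_i|\le4$ and $|\ell_i-C_i|\le8D/\Lambda$ on $I$.*

*Proof.* Define

$$\pi_j(x)=\frac{x_j-x}{x_j(1+a_jx)}\ \text{ in case (i)},\qquad \pi_j(x)=\frac{x-x_j}{x+1/a_j}\ \text{ in case (ii)}.$$

In both cases, $|\pi_j(x)|\ge|x-x_j|/(x+x_j)$ for $x>0$, and $0<\pi_j\le1$ on $I$. Hence $1-2/\Lambda\le\pi_j\le1$ on $I$. Moreover, $\Pi_i=\prod_{j\ne i}\pi_j(x_i)$ satisfies $|\Pi_i|\ge(1-2/\Lambda)^D\ge1/2$. Now

$$\ell_i(x)=\frac1{\Pi_i}\,\frac{1+a_ix_i}{1+a_ix}\prod_{j\ne i}\pi_j(x).$$

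If $i$ is in case (i), take $C_i=(1+a_ix_i)/\Pi_i$. On $I$ we have $a_ix\le1/\Lambda$, so $\ell_i/C_i$ is a product of $D$ factors in $[1-2/\Lambda,1]$. The assertion follows.

If $i$ is in case (ii), then $(1+a_ix_i)/(1+a_ix)\le2x_i/x\le2/\Lambda$ on $I$. Thus $|\ell_i|\le4/\Lambda$, and we take $C_i=0$. □

**5.2. A family of difficult criteria.** Let $K$ be the largest integer with $3K^{5K}\le m$, so that

$$K\sim\frac{\log m}{5\log\log m}. \tag{5.3}$$

Until the end of §5.4, $m$ is large enough that $K\ge\max\big(500,\ 11/(1-c_2),\ 2r+7\big)$. Put $L=K^5$ and $T=L^K$. We consider the criteria

$$f(\alpha)=-\frac32\alpha-2T\log\Big(1-\frac\alpha T\Big)-L^\tau\log\Big(1+\frac{\alpha}{L^\tau}\Big)-\sum_{i=1}^Kn_i\log(1+\alpha\xi_i), \tag{5.4}$$

where the $n_i$ are integers and $\tau\in\{1,\dots,K-1\}$ is called the *index*. For $0\le k\le K$, such a criterion has *level* $k$ if

$$|\log(L^i\xi_i)|\le\frac{320k}{K^2},\qquad \Big|n_i-\frac{L^i}{K^2}\Big|\le kL^{i-1}\qquad(i=1,\dots,K). \tag{5.5}$$

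Criteria of level $0$ exist for every index. At every level,

$$\frac12<L^i\xi_i<2,\qquad \frac12\le\frac{K^2n_i}{L^i}\le2,\qquad Y:=\sum_in_i\xi_i\le\frac4K. \tag{5.6}$$

There are at most $3T\le m$ logarithms in (5.4), counted with multiplicity, and we pad with coefficients $\delta_t=0$. Assumption 2.1 holds with $g=1/2+Y$. All these criteria have the same $m$, $p$ and $\bar\alpha=T$.

**Lemma 5.3.** *For a criterion (5.4)–(5.5), we have $f(\alpha)>f(0)$ when $L^{\tau+1}\le\alpha<T$. Every stepsize that satisfies (2.2)–(2.3) lies in $(L^{\tau-1},L^{\tau+1})$. So does every stepsize that achieves more than a fraction $6/L$ of the optimal decrease.*

*Proof.* Note that $f(0)=0$. For $\alpha\ge L^{\tau+1}$,

$$f(\alpha)\ge\alpha\Big(\frac12-\frac{\log(1+L)}L-Y\Big)>0.$$

For $\alpha\le L^{\tau-1}$,

$$\dot f(\alpha)-\dot f(0)\le\frac2{L^2-1}+\frac1L+Y\le\frac5K<(1-c_2)g,$$

so (2.3) fails. In the same range $f(\alpha)\ge-g\alpha\ge-L^{\tau-1}$, whereas $f(L^\tau)\le L^\tau(1/2+4/L-\log2)\le-L^\tau/6$. □

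Let $1\le u<v\le K$ be integers. We say that the list is *shielded from* the window $[u,v]$ if there are distinct $i_1,\dots,i_D\in\{1,\dots,K\}$ such that, for each $j$,

$$\text{either}\quad i_j<u\ \text{ and }\ a_j\le L^{i_j}/2,\qquad\text{or}\quad i_j>v\ \text{ and }\ a_j\ge2L^{i_j}. \tag{5.7}$$

Before the first trial, the list consists of $r+1$ zeros. It is shielded from $[r+2,K]$ by the integers $1,\dots,r+1$.

**Lemma 5.4.** *Let the list be shielded from $[u,v]$, and let $\tau,\tau'\in\{u,\dots,v-1\}$. For every criterion of index $\tau$ and level $k<K$, there is one of index $\tau'$ and level $k+1$ with the same evaluations at all points of the list.*

*Proof.* Put $M=L^\tau$ and $M'=L^{\tau'}$. First replace $\tau$ by $\tau'$ and $n_v$ by $n_v+M-M'$. This changes $n_v$ by an integer of modulus at most $L^{v-1}$. It adds $\int\Delta w$ to the sum in (5.1), where

$$\Delta=M'\,\mathbf 1_{[\xi_v,1/M']}-M\,\mathbf 1_{[\xi_v,1/M]}.$$

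The function $\Delta$ is supported in $I=[\xi_v,L^{-u}]$. With $\Lambda=L/4$,

$$\int|\Delta|\le2,\qquad \Big|\int\Delta\Big|=|M-M'|\,\xi_v\le\frac1\Lambda. \tag{5.8}$$

We cancel this change by moving the coefficients $\xi_{i_j}$, while keeping their multiplicities. Consider nodes in the open box $1/2<L^{i_j}x_j<2$, $j=1,\dots,D$. Since $D\le K$, relations (5.6) and (5.7) show that Lemma 5.2 applies throughout this box. Together with (5.8), it gives

$$\Big|\int\Delta\,\ell_j\Big|\le\frac{4+16D}{\Lambda}\le\frac{80}{K^4}.$$

Now solve the differential system

$$n_{i_j}\frac{dx_j}{d\theta}=-\int\Delta\,\ell_j,\qquad x_j(0)=\xi_{i_j}, \tag{5.9}$$

in which $\ell_j$ is built on the current nodes. The right-hand side is smooth on the box, where $n_{i_j}x_j\ge1/(4K^2)$. Therefore $|d\log x_j/d\theta|\le320/K^2$. Since $320(k+1)/K^2\le320/K<\log2$, the solution stays in a compact part of the box and exists up to $\theta=1$.

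Replace each $\xi_{i_j}$ by $x_j(1)$. The resulting criterion has level $k+1$. For $w\in V$, equations (5.2) and (5.9) give

$$\frac d{d\theta}\sum_jn_{i_j}\int_{x_j(0)}^{x_j(\theta)}w=-\int\Delta\sum_jw(x_j)\ell_j=-\int\Delta w.$$

The second modification thus adds $-\int\Delta w$ to the sum in (5.1), and Lemma 5.1 concludes the proof. □

**5.3. Arbitrary line searches.**

**Theorem 5.5.** *For all sufficiently large $m$,*

$$N(m)>\log_2\frac K{2r+7}=\log_2\log m-\log_2\log\log m-O(1).$$

*Consequently, $N(m)=(1+o(1))\log_2\log m$.*

*Proof.* Consider a line search that guarantees (2.2)–(2.3), and let $n=\lfloor\log_2(K/(2r+7))\rfloor$. For $k=0,\dots,n$, we construct a window $[u_k,v_k]$ and a criterion $f_k$ of index $u_k$ and level $k$, with the following properties.

- The search makes at least $k$ evaluations on $f_k$, and the list of the first $k$ is shielded from the window.
- The width $\omega_k=v_k-u_k+1$ satisfies $\omega_k+2r+3\ge K2^{-k}$. In particular, $\omega_k\ge4$.

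For $k=0$, we take the window $[r+2,K]$. Assume that step $k$ is done. By Lemma 5.4, a criterion of index $u_k+2$ gives the same answers as $f_k$ so far. By Lemma 5.3, the two criteria have no acceptable stepsize in common. The search must therefore choose another trial point $a$.

If $k<n$, let $c=\lfloor(u_k+v_k)/2\rfloor$ and distinguish two cases.

- If $a\le L^{c+1}/2$, assign the integers $c+1,\dots,c+r+1$ to the $r+1$ new copies of $a$. The next window is $[c+r+2,v_k]$.
- Otherwise $a\ge2L^c$. Assign $c-r,\dots,c$ to these copies. The next window is $[u_k,c-r-1]$.

In both cases $\omega_{k+1}\ge(\omega_k-1)/2-r-1$, which is equivalent to

$$\omega_{k+1}+2r+3\ge\tfrac12(\omega_k+2r+3).$$

The newly assigned integers lie in the old window, so they were unused. The extended list is thus shielded from the new window. Lemma 5.4, applied to the old list and the old window, provides $f_{k+1}$ of index $u_{k+1}$ with the same previous answers as $f_k$. On $f_{k+1}$, the next trial point is again $a$. This completes the induction.

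The search makes at least $n+1$ evaluations on $f_n$. The asymptotic statements follow from (5.3) and Corollary 4.4. □

**5.4. Descending line searches.**

**Theorem 5.6.** *For all sufficiently large $m$,*

$$N_{\rm desc}(m)\ge\Big\lfloor\frac{K-2}{r+3}\Big\rfloor.$$

*Consequently, $N_{\rm desc}(m)=\Theta(\log m/\log\log m)$.*

*Proof.* Take a descending search that guarantees (2.2)–(2.3), and run it on the criterion of level $0$ and index $K-1$. Put $u_k=(k+1)(r+3)-1$. We show that, as long as $u_k\le K-3$, the list after $k$ trials is shielded from $[u_k,K]$ and the search makes another trial.

The list is shielded for $k=0$. Suppose that it is shielded after $k$ trials. By Lemma 5.4, a criterion of index $u_k$ gives the same answers. The two indices differ by at least two, so the search cannot stop, by Lemma 5.3.

Its next trial point $a$ is the same for both criteria. The search is descending on the one of index $u_k$, so Lemma 5.3 gives

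$$a<L^{u_k+1}\le L^{u_k+2}/2.$$

If $u_{k+1}\le K-3$, assigning $u_k+2,\dots,u_k+r+2$ to the new copies of $a$ shields the extended list from $[u_{k+1},K]$.

The search therefore makes at least $k+1$ evaluations whenever $(k+1)(r+3)\le K-2$. The last assertion follows from (5.3) and Corollary 4.4. □

**Remark 2.** The proofs of Theorems 5.5 and 5.6 give three further facts.

1. By Lemma 5.3, both lower bounds also hold when the Wolfe conditions are replaced by any fixed positive fraction of the optimal decrease. For fixed $\varepsilon$, the leading term of (4.3) is therefore optimal.
2. The recurrence of [2] evaluates the sums over $\delta_t>0$ and over $\delta_t<0$ separately. Both bounds hold with this stronger oracle, because the second sum is the same for all criteria (5.4).
3. The difficult criteria occur in an ordinary barrier iteration. Consider the linear program $\min\{-3x/2:\ 1+\delta_tx\ge0\}$ associated with (5.4). Its feasible set is bounded, and $x=0$ is its central point for $\mu_0=3/(2-2Y)\in[3/2,2]$. After $\mu$ is reduced from $\mu_0$ to $1$, the criterion along the first Newton direction is (5.4), up to a rescaling of $\alpha$.

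**5.5. Unknown step to the boundary.**

**Theorem 5.7.** *For every $m\ge1$,*

$$\Big\lfloor\frac{m-1}{r+1}\Big\rfloor\le N_{\rm blind}(m)\le\Big\lfloor\frac m{r+1}\Big\rfloor.$$

*Proof.* Since $\sigma^2\le\ddot b(0)$, all points of $(0,\ddot b(0)^{-1/2})$ are feasible. The evaluations at $0$ and at $\lfloor m/(r+1)\rfloor$ distinct such points give at least $m+1$ Hermite interpolation conditions on $e^{-b}$, a polynomial of degree at most $m$. They determine $f$, which proves the upper bound.

For the lower bound, suppose that $k$ evaluations always suffice, where $(k+1)(r+1)\le m-1$. Choose distinct positive $\delta_1,\dots,\delta_{m-1}$ with $c_2(1+\sum_t\delta_t)<1$. Answer the search according to

$$f_0(\alpha)=-\alpha-\sum_{t=1}^{m-1}\log(1+\alpha\delta_t).$$

This function has no minimizer, but its answers are also those of admissible criteria. Indeed, after at most $k$ trials the list has length $D\le m-1$. Consider the equations

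$$\sum_{j=1}^D\int_{\delta_j}^{x_j}w+\int_0^{-\sigma}w=0\qquad(w\in V).$$

They hold at $\sigma=0$, $x_j=\delta_j$. In the basis (5.2), their Jacobian in $(x_j)$ at this point is the identity. The implicit function theorem gives a solution for all small $\sigma>0$, with $x_j\to\delta_j$ as $\sigma\to0$.

In $f_0$, replace $\delta_j$ by $x_j$ for $j\le D$, and add the term $-\log(1-\sigma\alpha)$. The resulting criterion $f_\sigma$ satisfies Assumption 2.1. By Lemma 5.1, it gives the same answers as $f_0$.

The search must then return one and the same stepsize $\alpha$ for all small $\sigma$. However, $\dot f_\sigma(\alpha)\to\dot f_0(\alpha)\le-1$, while $c_2g=c_2(1+\sum_t\delta_t)<1$. This contradicts (2.3). □

## 6. Numerical values of the budget

Table 6.1 lists values of (4.3). They are guarantees in exact arithmetic, not experimental counts. The column $\varepsilon=1/2$ covers the usual choice $c_1=10^{-4}$, $c_2=0.9$. The row $m=400$ covers the 200 quadratic constraints of the experiment in [2].

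| | $\varepsilon=1/2$ | $\varepsilon=10^{-4}$ | $\varepsilon=10^{-16}$ |
|---|---|---|---|
| $m=400$ | 5 | 9 | 11 |
| $m=10^6$ | 6 | 10 | 12 |
| $m=10^{12}$ | 7 | 11 | 13 |

TABLE 6.1. *Evaluations sufficient for Algorithm B, for all data and all $\mu>0$.*

The constants of §5.2 have not been optimized. Theorems 5.5 and 5.6 identify growth rates and give no information at these values of $m$.

## Conclusion

The difficulty met in [2] with the curvature condition does not come from a particular majorant. No deterministic line search based on evaluations can guarantee the Wolfe conditions for all logarithmic barriers with a constant budget. For a linear or convex quadratic objective, the optimal budget is asymptotic to $\log_2\log m$. It grows to order $\log m/\log\log m$ under the descent requirement of MM schemes, and to order $m$ without the step to the boundary.

The analysis does not cover randomized searches, or methods that process the coefficients $\delta_t$ individually, for instance by sorting them. It also uses the equal weights of the logarithms, through Property 3.3. The corresponding costs for the entropy and power barriers considered in [2] remain to be determined.
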